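# An ℓ₁ Penalty SQP Algorithm for Inexact Evaluations without Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hess and Ulbrich proved that all accumulation points of their inexact ℓ₁ penalty SQP method are stationary, provided that the evaluation errors obey prescribed bounds up to a constant. We remove these bounds. Like them, we assume twice continuously differentiable data, a fixed penalty parameter, and bounded, uniformly positive definite Hessian approximations. A variant of their method with restarts has only stationary accumulation points whenever the errors in the objective, the constraints and their derivatives tend to zero locally uniformly, however slowly. If bounds on the first and second derivatives of the data are known, a lattice filter reduces the requirement to *pointwise* convergence of the function values. If the errors do not vanish, we bound the stationarity of all accumulation points in terms of the limiting errors, which the algorithm does not know.

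The second part of the paper examines sharpness. For bounded runs on $C^r$ problems in $\mathbb R^n$, $r\ge2$, the original method keeps its guarantee under a given null sequence of error bounds if and only if this sequence is summable or $r\ge n$. For $n\ge2$, no deterministic method copes with pointwise convergence on all smooth functions with bounded sublevel sets. Moreover, no deterministic method can guarantee convergence of the whole sequence to a stationary point from uniform convergence of the evaluations alone.

**Keywords:** sequential quadratic programming; line search; inexact evaluations; unknown accuracy; Morse–Sard theorem

**AMS Subject Classification:** 49M37; 65K05; 90C55

## 1. Introduction

In simulation-based design, every evaluation of the objective function requires the numerical solution of a state equation. It is often much easier to show that a solver converges than to say how fast it does. For instance, the basic convergence theorem for adaptive finite elements by Morin, Siebert, and Veeser [16] concerns one fixed problem and contains no rate. We ask whether such qualitative knowledge is enough for optimization.

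We consider the reduced problem

$$\min_{u\in\mathbb R^n} j(u)\quad\text{s.t.}\quad w(u)\le0, \tag{1}$$

where $j:\mathbb R^n\to\mathbb R$ and $w:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. Following Han [9], we use the merit function

$$P(u)=j(u)+\rho\sum_{i=1}^m\max\{0,w_i(u)\}$$

with a fixed $\rho>0$. A point $u$ is called *stationary* if $P'(u;d)\ge0$ for all $d\in\mathbb R^n$.

Our starting point is the line search SQP method of Hess and Ulbrich [11]. Its quadratic subproblems use symmetric matrices with

$$c_1\|s\|^2\le s^TH_ks\le c_2\|s\|^2\qquad\text{for all } s \text{ and } k, \tag{2}$$

where $c_1,c_2>0$. The method reduces a tolerance $\varepsilon$ after each failed step. The constraints are evaluated exactly, and the errors must satisfy

$$\|\widetilde{\nabla j}-\nabla j\|\le c\,\varepsilon,\qquad|\widetilde P-P|\le c\,\varepsilon^\alpha \tag{3}$$

with $\alpha>1$ and one constant $c$ for the entire run. The main result [11, Theorem 2.5] states that every accumulation point of the iterates is stationary. The constant $c$ may be unknown, but enforcing (3) requires error estimates that are reliable up to a constant.

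Quantitative error control is also the basis of the inexact SQP methods by Jäger and Sachs [13], Heinkenschloss and Vicente [10], and Ziems and Ulbrich [24]. The same is true of the trust-region methods by Kouri et al. [14] and Baraldi and Kouri [1], and of the regularization method by Gratton, Simon, and Toint [8]. For errors that cannot be reduced, Berahas, Cao, and Scheinberg [4] and, for inequality constrained SQP, Oztoprak and Byrd [18] relax the line search by an amount derived from a bound on the noise. Convergence of the whole sequence is known under the Kurdyka–Łojasiewicz property, see Bolte and Pauwels [5] for exact SQP methods and Xu, Li, and Pong [23] for a framework with errors that decay at geometric or polynomial rates.

Two lines of work need no rate and are closest to ours. In the theory of consistent approximations by Polak [19, Section 3.3], extended to composite problems by Royset [20], the approximations have to converge along convergent sequences of points, which is a form of local uniformity. The rate-free conclusions concern selected points that nearly solve the approximate problems. Gradient methods with a vanishing bias are treated by Benaïm [3] and Tadić and Doucet [21]. There, stationarity of all limit points rests on a Sard-type property, and hence on additional smoothness or structure.

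Here we obtain the conclusion of [11] for all iterates, for $C^2$ data and without (3). The constraints may be inexact as well, so they may depend on the state. Theorem 2.5 requires only locally uniform convergence of the evaluations. Theorem 3.2 requires only pointwise convergence, together with known bounds on the derivatives of the data. We are not aware of an earlier result of the latter kind, even for selected iterates of an unconstrained method.

Section 2 states the algorithm and proves its convergence. Section 3 treats solvers that converge only pointwise. Section 4 determines when the original method can do without (3) and gives two limits for arbitrary deterministic methods. We close in Section 5.

## 2. An Inexact ℓ₁ Penalty SQP Algorithm with Restarts

The method of [11] decreases the computed merit value as long as the tolerance is fixed. When the tolerance changes, the value is recomputed and may go up. Under (3) these increases are summable. Otherwise they can carry the iterates uphill through a set of stationary points, as we will see in Theorem 4.2. We prevent this by keeping a few old iterates and restarting from the best of them whenever the accuracy changes. Returning to an earlier point is familiar from the watchdog technique [7]. The important feature here is that the old points are evaluated again at every new accuracy.

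### 2.1. Statement of the Algorithm

The solver is called with a point $u$ and a *level* $t\in\{0,1,2,\dots\}$, such as a number of iterations or mesh refinements. It returns approximations $\widetilde j$, $\widetilde w_i$, $\widetilde{\nabla j}$ and $\widetilde{\nabla w_i}$, and we put $\widetilde P=\widetilde j+\rho\sum_i\max\{0,\widetilde w_i\}$.

Let $\omega_t^0(u)$ bound the errors in the function values, and let $\omega_t^1(u)$ bound the errors in the partial derivatives. The algorithm does not know these bounds, and repeated calls may give different results. The limiting errors on a ball are

$$\eta_i(R)=\limsup_{t\to\infty}\ \sup_{\|u\|\le R}\omega_t^i(u)\in[0,\infty],\qquad i=0,1 .$$

Thus locally uniform convergence means $\eta_0\equiv\eta_1\equiv0$. After a translation, the initial point is the origin. We divide $\mathbb R^n$ into the *shells* $A_i=\{u: i\le\|u\|<i+1\}$, $i\ge0$.

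**Algorithm 1** (Inexact SQP method with restarts)

1. *Initialization.* Choose $\varepsilon_0>0$, $\beta,\gamma,\sigma\in(0,1)$ and $-2\le\nu<0$. Start with the archive $\mathcal M=\{0\}$ and $t=k=0$. All evaluations below use the current level $t$.

2. *Restart.* For $i=0,1,\dots$, evaluate $\widetilde P$ at the points of $\mathcal M\cap A_i$. Let $\pi_t$ be the value obtained at the origin. The shell $A_i$ *passes* if at least one of its values is at most $\pi_t+1$. End this scan after the first shell that does not pass. Let $u^k$ be a scanned point with the least value, and denote this value by $p_k=\hat p_t$.

3. *Quadratic subproblem.* With the evaluation at $u^k$ that gave $p_k$, define
$$\widetilde\Phi_k(s)=\widetilde j+\widetilde{\nabla j}^{\,T}s+\rho\sum_{i=1}^m\max\{0,\widetilde w_i+\widetilde{\nabla w_i}^{\,T}s\}.$$
Choose $H_k$ and compute the minimizer $s^k$ of $\widetilde\Phi_k(s)+\frac12s^TH_ks$.

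4. *Inexact line search.* If $s^k\ne0$, find the largest $\delta_k\in\{1,\beta,\beta^2,\dots\}$ with
$$\varepsilon_t\|s^k\|^\nu\le\delta_k\le\|s^k\|^{-1} \tag{4}$$
and
$$\widetilde P(u^k+\delta_ks^k)\le p_k-\sigma\delta_k(s^k)^TH_ks^k. \tag{5}$$
If $s^k=0$ or there is no such $\delta_k$, the step *fails* and we go to Step 6.

5. *Successful step.* Put $u^{k+1}=u^k+\delta_ks^k$, let $p_{k+1}$ be the left-hand side of (5), and increase $k$ by one. If now $p_k>\hat p_t-1$, go to Step 3.

6. *End of the stage.* For every shell visited since Step 2, add the latest iterate in this shell to $\mathcal M$. Put $\varepsilon_{t+1}=\gamma\varepsilon_t$, increase $t$ and $k$ by one, and go to Step 2.

The iterates computed at level $t$ form *stage* $t$, and $t(k)$ denotes the stage of $u^k$. Step 3 is the usual quadratic program with the slack variables eliminated. This step, the test (5) and the lower bound in (4) are those of [11]. Note, however, that $\varepsilon_t$ now only limits the step size and is not related to the actual errors.

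The shells deal with distant regions, in which the solver may still be arbitrarily wrong. The scan does not look beyond a shell in which it finds only high values, and by (4) a step cannot skip a shell. The test in Step 5 ends a stage that keeps following a spurious descent.

**Table 1.** Main symbols

| Symbol | Meaning |
|---|---|
| $p_k$ | computed merit value at $u^k$ |
| $\hat p_t$, $\pi_t$ | computed values at the first iterate of stage $t$ and at the origin |
| $\tau_t=\varepsilon_t^{1/\lvert\nu\rvert}$ | lower bound for $\lVert s^k\rVert$ in a successful step |
| $\omega_t^0$, $\omega_t^1$ | errors in values and in derivatives |
| $\eta_0$, $\eta_1$ | limiting errors on balls |
| $\chi$ | stationarity measure |

### 2.2. The Quadratic Programming Subproblem

Let $\Phi(\cdot\,;u)$ be the model of Step 3 with exact data at $u$. We define

$$\bar s(u)=\operatorname*{argmin}_s\ \Phi(s;u)+\tfrac12\|s\|^2,\qquad\chi(u)=\|\bar s(u)\| .$$

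The function being minimized is uniformly strongly convex and depends continuously on $u$, so $\chi$ is continuous. The convex function $\Phi(\cdot\,;u)$ has the directional derivatives $P'(u;\cdot)$ at zero. Hence $\chi(u)=0$ if and only if $u$ is stationary. We assume (2) from now on.

**Lemma 2.1.** *For all $z\in\mathbb R^n$ and $\delta\in[0,1]$,*

$$\widetilde\Phi_k(z)\ge\widetilde\Phi_k(s^k)-(H_ks^k)^T(z-s^k),\qquad
\widetilde\Phi_k(\delta s^k)\le p_k-\delta(s^k)^TH_ks^k .$$

*Proof.* The first inequality is the optimality condition $-H_ks^k\in\partial\widetilde\Phi_k(s^k)$. Since $\widetilde\Phi_k(0)=p_k$, the choice $z=0$ gives the second inequality for $\delta=1$, as in [11, Lemma 2.1]. Convexity gives it for the other values of $\delta$. ∎

The next lemma shows that an iteration with little decrease can only occur at a nearly stationary point.

**Lemma 2.2.** *For every $R>0$ there is a constant $C$, independent of the solver, with the following property. Suppose that Steps 3 and 4 are executed in stage $t$ at a point with $\|u^k\|\le R$. Suppose also that the errors at level $t$ are bounded by numbers $\omega^0,\omega^1\le1$ on the ball of radius $R+1$. Put $d_k=p_k-p_{k+1}$ if the step is successful, and $d_k=0$ if it fails. Then*

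$$\chi(u^k)\le C\big(\sqrt{d_k}+\tau_t+\sqrt{\omega^0}+\omega^1\big).$$

*Proof.* We drop the index $k$ and write $\Phi=\Phi(\cdot\,;u)$ and $\zeta=\sqrt{\omega^0}+\omega^1$. There is a constant $C_1$ such that

$$|\widetilde\Phi(z)-\Phi(z)|\le C_1(\omega^0+\omega^1\|z\|)\quad\text{for all }z, \tag{6}$$

$$|\Phi(z)-P(u+z)|\le C_1\|z\|^2,\quad|\widetilde P(u+z)-P(u+z)|\le C_1\omega^0\quad\text{for }\|z\|\le1 .$$

The subgradients of $\widetilde\Phi$ are bounded, and $-Hs$ is one of them. By (2) we may therefore assume $\|s\|\le C_1$ as well. Fix $\bar\delta\in\{1,\beta,\beta^2,\dots\}$ with $C_1\bar\delta\le1$ and $4C_1\bar\delta\le(1-\sigma)c_1$.

Suppose that $\|s\|>\max\{\zeta/\bar\delta,\ \bar\delta^{1/\nu}\tau_t\}$. Then $\bar\delta$ satisfies (4). For $z=\bar\delta s$ we have $\|z\|\ge\zeta$, and Lemma 2.1 gives

$$\begin{aligned}
\widetilde P(u+z)&\le\widetilde\Phi(z)+C_1(2\omega^0+\omega^1\|z\|+\|z\|^2)\\
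&\le p-\bar\delta s^THs+4C_1\bar\delta^2\|s\|^2\le p-\sigma\bar\delta s^THs .
\end{aligned}$$

So the step is successful with a step size of at least $\bar\delta$, and $d\ge\sigma c_1\bar\delta\|s\|^2$. Whether or not our supposition holds, we conclude that

$$\|s\|\le C_2(\sqrt d+\tau_t+\zeta). \tag{7}$$

It remains to compare $s$ with $\bar s=\bar s(u)$. Optimality of $\bar s$ gives $\Phi(s)\ge\Phi(\bar s)-\bar s^T(s-\bar s)$. We add the first inequality of Lemma 2.1 for $z=\bar s$ and use (6) and $s^THs\ge0$. This yields

$$\|\bar s\|^2\le(1+c_2)\|s\|\|\bar s\|+C_1\big(2\omega^0+\omega^1\|s\|+\omega^1\|\bar s\|\big).$$

Hence $\|\bar s\|\le C_3(\|s\|+\zeta)$, and (7) finishes the proof. ∎

### 2.3. Convergence Results

We proceed in three steps:

1. every stage is finite (Lemma 2.3);
2. in a bounded region, late stages decrease the merit value by little more than the error (Lemma 2.4);
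3. together with Lemma 2.2, this controls all accumulation points (Theorem 2.5).

**Lemma 2.3.** *A successful step in stage $t$ satisfies $p_k-p_{k+1}\ge\sigma c_1\tau_t^2$. In particular, stage $t$ has at most $2+(\sigma c_1\tau_t^2)^{-1}$ iterates, and $t(k)\to\infty$.*

*Proof.* From $\varepsilon_t\|s^k\|^\nu\le\delta_k\le1$ we get $\|s^k\|\ge\tau_t$. Since $2+\nu\ge0$, it follows that

$$\delta_k\|s^k\|^2\ge\varepsilon_t\|s^k\|^{2+\nu}\ge\tau_t^2 .$$

Now use (2), (5) and the test in Step 5. ∎

We record two facts about a stage. Its values $p_k$ decrease and satisfy $p_k\le\hat p_t\le\pi_t$. Its consecutive iterates lie in the same shell or in adjacent shells.

**Lemma 2.4.** *Suppose that $A_i$ contains infinitely many iterates and that $\eta:=(1+\rho m)\eta_0(i+1)<1/4$. Then*

$$\limsup_{k\to\infty,\ u^k\in A_i}\big(\hat p_{t(k)}-p_k\big)\le2\eta .$$

*Proof.* On $A_0\cup\dots\cup A_i$, the error of $\widetilde P$ at level $t$ is at most $\eta+o(1)$ as $t\to\infty$. Call one of these shells *recurrent* if it is visited in infinitely many stages. By Lemma 2.3, $A_i$ is recurrent.

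We first show that a recurrent shell passes in every sufficiently late stage in which it is scanned. A point $a$ archived from this shell in stage $t'$ had a computed value of at most $\pi_{t'}$. Therefore $P(a)\le P(0)+2\eta+o(1)$ as $t'\to\infty$. Since $4\eta<1$, we can fix such a point with $P(a)+\eta<P(0)-\eta+1$. At all sufficiently high levels $t$, its computed value is then below $\pi_t+1$.

Next we show that $A_i$ is scanned in every sufficiently late stage that visits it. Let the stage start in $A_{i_0}$. This shell was scanned, so all shells with a smaller index passed. If $i_0\ge i$, we are done. Otherwise the stage visits $A_{i_0},\dots,A_i$. A sufficiently late stage visits no shell of index at most $i$ other than recurrent ones. Hence $A_{i_0},\dots,A_{i-1}$ pass one after the other, and the scan reaches $A_i$.

Finally, let $P_*$ be the infimum of $P$ over all points of $A_i$ that are ever archived. It is finite because $A_i$ is bounded. Each of these points takes part in the restart of every sufficiently late stage that visits $A_i$. Thus $\limsup\hat p_t\le P_*+\eta$ along these stages. On the other hand, if $u^k\in A_i$, then $p_k$ is at least the computed value of the last iterate of its stage in $A_i$. That iterate is archived, so $p_k\ge P_*-\eta-o(1)$. The two estimates give the assertion. ∎

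**Theorem 2.5.** *Let $j$ and $w$ be twice continuously differentiable, let (2) hold, and let $\{u^k\}$ be generated by Algorithm 1.*

*(a) For every $R>0$ there is a constant $C_R$, independent of the solver, such that each accumulation point $\bar u$ with $\|\bar u\|\le R$ satisfies*

$$\chi(\bar u)\le C_R\Big(\sqrt{\eta_0(R+3)}+\eta_1(R+3)\Big). \tag{8}$$

*In particular, if the errors tend to zero uniformly on bounded sets, then every accumulation point is stationary.*

*(b) If $P$ has bounded sublevel sets and $\sup_R\eta_0(R)<\infty$, then $\{u^k\}$ is bounded.*

*Proof.* (a) Write $\eta_i=\eta_i(R+3)$ and $\eta=(1+\rho m)\eta_0$. The function $\chi$ is bounded on the ball of radius $R$. So (8) holds with a large enough constant if $\eta\ge1/4$ or $\eta_1\ge1$, and we may assume $\eta<1/4$ and $\eta_1<1$.

Only finitely many shells meet the set $\{\|u\|<R+2\}$, and they lie in the ball of radius $R+3$. Lemma 2.4 therefore gives

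$$\hat p_{t(k)}-p_k\le2\eta+o(1)\qquad\text{as }k\to\infty\text{ with }\|u^k\|<R+2. \tag{9}$$

Take a subsequence with $u^k\to\bar u$ and $\|u^k\|<R+1$. Since $2\eta<1$, (9) shows that for large $k$ the stage is not ended at $u^k$ by the test in Step 5. So Steps 3 and 4 are executed at $u^k$.

If the step fails, then $d_k=0$. If it is successful, then $\|u^{k+1}\|<R+2$, and (9) applied to $u^{k+1}$ gives

$$d_k\le\hat p_{t(k)}-p_{k+1}\le2\eta+o(1).$$

We have $\tau_{t(k)}\to0$. Lemma 2.2 with radius $R+1$ and the continuity of $\chi$ now yield

$$\chi(\bar u)\le C\big(\sqrt{2\eta}+\sqrt{\eta_0}+\eta_1\big),$$

which is (8).

(b) Let $\eta=(1+\rho m)\sup_R\eta_0(R)$, and choose $i$ such that $P>P(0)+2\eta+2$ on $A_i$. In all sufficiently late stages, every value computed in $A_i$ exceeds $\pi_t+1$. Then the scan does not go beyond $A_i$. Moreover, no iterate lies in $A_i$, because $p_k\le\pi_t$. Such a stage starts in a shell of index less than $i$ and cannot cross $A_i$. The earlier stages contain only finitely many iterates. ∎

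**Remark 1.** The restarts are cheap. Suppose that $P$ has bounded sublevel sets and that the errors tend to zero locally uniformly. By Lemma 2.3, the first $t$ stages contain $O(\tau_t^{-2})$ iterations, and by Theorem 2.5(b) the archive has $O(t)$ points. By (9), all late stages end with a failed step, to which Lemma 2.2 applies with $d_k=0$. If the solver happens to satisfy (3) with $\alpha=2$, with exact constraints and $\nu=-1$, then $\chi\le\epsilon$ is reached in the usual $O(\epsilon^{-2})$ iterations. The restarts add $O(\log^2(1/\epsilon))$ evaluations.

## 3. An Application to Solvers that Converge Only Pointwise

If a solver is only known to converge for each fixed design, it may be wrong at every point at which the optimizer happens to call it. However, pointwise convergence is uniform on finite sets. We use this by comparing the evaluations on a hierarchy of lattices and limiting the influence of the fine ones. Comparing estimates across scales under an a priori smoothness bound goes back to Lepskiĭ's method in statistics [15].

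### 3.1. The Lattice Filter

In this section we assume that a nondecreasing function $\Lambda$ is known such that

$$\text{all first and second partial derivatives of } j,w_1,\dots,w_m\text{ are bounded in modulus by }\Lambda(R)\text{ for }\|u\|_\infty\le R. \tag{10}$$

Any overestimate will do. For a given $u$, put

$$b=n\Lambda(\|u\|_\infty+1),\qquad u_{[l]}=2^{-l}\lfloor2^lu\rfloor\quad(l\ge0),$$

where the rounding is componentwise.

Let $F$ be one of the functions $j,w_i$ or one of their first partial derivatives. We approximate $F(u)$ by numbers $F_l$ in one of two ways.

- *Variant D* uses derivatives from the solver. We take $F_l=F(u_{[l]})$ in all cases.
- *Variant V* uses values only. For $F=j$ and $F=w_i$ we again take $F_l=F(u_{[l]})$. For a derivative $F=\partial_iG$ we take
$$F_l=2^l\big(G(u_{[l]}+2^{-l}e_i)-G(u_{[l]})\big),$$
where $e_i$ is the $i$-th unit vector.

In both cases, $F_l$ is a value of $F$ at a point within distance $2^{-l}$ of $u$ in the maximum norm. For Variant V this is the mean value theorem. Hence (10) gives

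$$|F_l-F(u)|\le b\,2^{-l}. \tag{11}$$

Fix integers $q_t\to\infty$, which may grow arbitrarily slowly. Let $Y_l$ be the approximation of $F_l$ obtained by calling the solver at level $t$. The *filtered evaluation* of $F(u)$ at level $t$ is $Z_{q_t}$, where

$$Z_0=Y_0,\qquad Z_l=\operatorname{median}\big\{Z_{l-1}-3b\,2^{-l},\ Y_l,\ Z_{l-1}+3b\,2^{-l}\big\}.$$

Filtering all components takes $q_t+1$ solver calls in Variant D and $(n+1)(q_t+1)$ calls in Variant V.

**Lemma 3.1.** *For all $0\le l\le q$,*

$$|Z_q-F(u)|\le\max_{0\le i\le l}|Y_i-F_i|+4b\,2^{-l}.$$

*Proof.* By (11) we have $|F_i-F_{i-1}|\le3b\,2^{-i}$. So $F_i$ is the median of $F_{i-1}-3b\,2^{-i}$, $F_i$ and $F_{i-1}+3b\,2^{-i}$. The median is 1-Lipschitz with respect to the maximum norm, which gives

$$|Z_i-F_i|\le\max\{|Z_{i-1}-F_{i-1}|,\ |Y_i-F_i|\}.$$

By induction, $|Z_l-F_l|\le\max_{i\le l}|Y_i-F_i|$. Whatever the remaining $Y_i$ are, we have $|Z_q-Z_l|\le\sum_{i>l}3b\,2^{-i}=3b\,2^{-l}$. Adding (11) proves the lemma. ∎

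### 3.2. Convergence with Filtered Evaluations

Let $\mathbb D=\bigcup_l2^{-l}\mathbb Z^n$ be the set of dyadic points. The pointwise limiting errors of the solver are

$$\bar\eta_i=\sup_{z\in\mathbb D}\ \limsup_{t\to\infty}\ \omega_t^i(z),\qquad i=0,1 .$$

Compared with $\eta_i$, the supremum and the limit have changed places.

**Theorem 3.2.** *Let $j$ and $w$ be twice continuously differentiable, let (2) and (10) hold, and run Algorithm 1 with filtered evaluations. For every $R>0$ there is a constant $C_R$, independent of the solver, such that each accumulation point $\bar u$ with $\|\bar u\|\le R$ satisfies*

$$\chi(\bar u)\le C_R\big(\sqrt{\bar\eta_0}+\bar\eta_1\big)\quad\text{in Variant D},\qquad
\chi(\bar u)\le C_R\sqrt{\bar\eta_0}\quad\text{in Variant V}.$$

*In particular, if the computed values of $j$ and $w$ converge at each dyadic point, then all accumulation points in Variant V are stationary. If $P$ has bounded sublevel sets and $\bar\eta_0<\infty$, then the iterates are bounded in both variants.*

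*Proof.* Let $\eta_i(R)$ now refer to the filtered evaluations, and put $b_R=n\Lambda(R+1)$. Fix $l$. As $u$ ranges over the ball of radius $R$, the numbers $Y_0,\dots,Y_l$ involve only finitely many dyadic points. On a finite set, the limit superior commutes with the maximum.

For function values, Lemma 3.1 therefore gives $\eta_0(R)\le\bar\eta_0+4b_R2^{-l}$. Letting $l\to\infty$, we get $\eta_0(R)\le\bar\eta_0$. In Variant D, the same argument gives $\eta_1(R)\le\bar\eta_1$.

In Variant V, the error of the $i$-th difference quotient is at most $2^{i+1}$ times the error of the values. Hence

$$\eta_1(R)\le\inf_{l\ge0}\big(2^{l+1}\bar\eta_0+4b_R2^{-l}\big).$$

The right-hand side vanishes if $\bar\eta_0=0$. If $0<\bar\eta_0\le1$, choose $l$ with $2^l\le\bar\eta_0^{-1/2}<2^{l+1}$ to obtain $\eta_1(R)\le(2+8b_R)\sqrt{\bar\eta_0}$. If $\bar\eta_0>1$, the asserted estimate for $\chi$ holds because $\chi$ is bounded on balls. All assertions now follow from Theorem 2.5. ∎

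## 4. Sharpness Results

### 4.1. The Algorithm without Restarts

By the *original method* we mean Algorithm 1 of [11]. In our notation, the constraints are exact, and the archive, the upper bound in (4) and the test in Step 5 are absent. A stage ends only with a failed step. The next stage starts at the same point with a new evaluation. We ignore the optional stop at an exactly stationary point. Lemma 2.2 and the first assertion of Lemma 2.3 remain valid with the same proofs.

In this subsection the error bounds $\omega_t^0,\omega_t^1$ do not depend on $u$. The argument for part (ii) below follows the use of Sard's theorem for gradient systems in [3]. For nonsmooth versions of that theorem see [2].

**Theorem 4.1.** *Let $j,w\in C^2$, let (2) hold, and let $\omega_t^0,\omega_t^1\to0$. Every accumulation point of the original method is stationary if one of the following holds:*

*(i) $\sum_t\omega_t^0<\infty$;*

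*(ii) $j,w\in C^n$ and the iterates are bounded.*

Part (i) contains [11, Theorem 2.5], because the bounds in (3) decay geometrically with $t$.

*Proof.* If some stage is infinite, then $p_k\to-\infty$ by Lemma 2.3. Then $P(u^k)\to-\infty$, and there is no accumulation point. So let all stages be finite, and suppose that there is a nonstationary accumulation point. By Lemma 2.2, there is $\kappa>0$ with $p_k-p_{k+1}\ge\kappa$ for infinitely many $k$. Hence $\{p_k\}$ has no finite limit.

The sequence $\{p_k\}$ can increase only after a failed step, and then by at most $\omega_t^0+\omega_{t+1}^0$. In case (i), these increases are summable. Since $\{p_k\}$ has a bounded subsequence, it converges, which is a contradiction.

In case (ii), $\{p_k\}$ is bounded. Let $\liminf p_k<y<\limsup p_k$. There are infinitely many $k$ with $p_k\le y<p_{k+1}$, and all of them belong to failed steps. Along these indices $P(u^k)\to y$, and $\chi(u^k)\to0$ by Lemma 2.2. By boundedness, $y$ is the value of $P$ at a stationary point. So these values fill an interval. We obtain a contradiction by showing that they form a null set.

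At a stationary point $u$ there is $\lambda\in[0,\rho]^m$ with

$$\nabla j(u)+\sum_i\lambda_i\nabla w_i(u)=0,\qquad\lambda_i=\rho\ \text{ if }w_i(u)>0,\qquad\lambda_i=0\ \text{ if }w_i(u)<0 .$$

Choose an extreme point of this compact set of multipliers, and let $I=\{i:\lambda_i=\rho\}$ and $J=\{i:0<\lambda_i<\rho\}$. By extremality, the gradients $\nabla w_i(u)$, $i\in J$, are linearly independent.

Let $M_J$ be the set of points at which the $w_i$, $i\in J$, vanish and have independent gradients. It is a $C^n$ manifold of dimension at most $n$. The point $u$ is a critical point of $j+\rho\sum_{i\in I}w_i$ on $M_J$, and the critical value is $P(u)$. By Morse's theorem [17], the critical values of a real $C^n$ function on such a manifold form a null set. There are only finitely many pairs $(I,J)$, so the proof is complete. ∎

Neither condition can be relaxed. The next proof uses a self-similar version of Whitney's function that is not constant on a connected set of critical points [22]. It is known that such functions produce nontrivial chain recurrence for gradient flows [12]. We show that the line search does not prevent the corresponding cycling.

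**Theorem 4.2.** *Let $2\le r<n$, and let $\{\omega_t\}$ be a positive null sequence with $\sum_t\omega_t=\infty$. For any parameters of the original method, there are an unconstrained problem with $j\in C^r(\mathbb R^n)$ and bounded sublevel sets, a starting point, a constant matrix $H_k=hI$, and evaluations with errors at most $\omega_t$ in stage $t$, such that the iterates are bounded and have a nonstationary accumulation point.*

*Proof. The function.* Let $B$ be the closed unit ball. Since $r<n$, we can choose $\mu\in(0,1)$ and $N$ disjoint closed balls $B_1,\dots,B_N$ of radius $\mu$ in the interior of $B$ such that $N\mu^r>1$. Let $T_i(u)=z_i+\mu u$, where $z_i$ is the center of $B_i$.

Choose pairwise disjoint polygonal paths $\Gamma_0,\dots,\Gamma_N$ as follows:

- $\Gamma_0$ joins $-e_1$ to $T_1(-e_1)$;
- $\Gamma_i$ joins $T_i(e_1)$ to $T_{i+1}(-e_1)$ for $0<i<N$;
- $\Gamma_N$ joins $T_N(e_1)$ to $e_1$.

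Apart from their end points, they are to lie in $\operatorname{int}B\setminus\bigcup_iB_i$. This is possible because this open set is connected and $n\ge3$.

Let $\theta:\mathbb R\to[0,1]$ be smooth, with $\theta=0$ on $(-\infty,-\frac12]$, $\theta=1$ on $[\frac12,\infty)$, and $\theta'>0$ in between. Put $f_0(u)=\theta(u_1)$. Take a smooth $g:\mathbb R^n\to[0,1]$ such that

$$g=f_0\ \text{ near }\mathbb R^n\setminus\operatorname{int}B,\qquad
g=\frac{i-1+f_0\circ T_i^{-1}}{N}\ \text{ near }B_i,\qquad g=\frac iN\ \text{ near }\Gamma_i .$$

These closed sets meet only at the end points of the paths, and the prescriptions agree near those points. So $g$ exists by a partition of unity.

Define $f_{l+1}=(i-1+f_l\circ T_i^{-1})/N$ on $B_i$, and $f_{l+1}=g$ elsewhere. By induction, each $f_l$ is smooth, has values in $[0,1]$, and equals $f_0$ near $\mathbb R^n\setminus\operatorname{int}B$. Moreover,

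$$\|f_{l+2}-f_{l+1}\|_{C^r}\le(N\mu^r)^{-1}\|f_{l+1}-f_l\|_{C^r}.$$

Thus $f_l$ converges in $C^r$ to a function $f$. It satisfies $f=(i-1+f\circ T_i^{-1})/N$ on $B_i$. On $\Gamma_i$ we have $f=i/N$ and $\nabla f=0$. Outside $\operatorname{int}B$, $f$ and $\nabla f$ agree with $f_0$ and $\nabla f_0$. We set

$$j(u)=f(u)+\max\{0,\|u\|^2-16\}^{r+1}.$$

All iterates will stay in the region $\|u\|<4$, where $j=f$.

*The paths.* Let $\Pi_0$ be the segment from $-e_1$ to $e_1$. Let $\Pi_{l+1}$ be the concatenation of $\Gamma_0,T_1\Pi_l,\Gamma_1,\dots,T_N\Pi_l,\Gamma_N$. Induction gives the following properties, with a constant $C$ independent of $l$.

- Every vertex of $\Pi_l$ is a vertex of $\Pi_{l+1}$ and a stationary point of $f$.
- From one vertex to the next, $f$ increases by $0$ or $N^{-l}$. On the edge, $f$ stays between its values at the two vertices.
- We have $\|\nabla f\|\le C(N\mu)^{-l}$ on $\Pi_l$.
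- The length of $\Pi_l$ is at most $C(N\mu)^l$, and each edge has length at least $\mu^l/C$.

For $t\ge1$, let $l(t)$ be the least $l\ge0$ with $(N\mu)^l\ge t^3$. Note that $\mu^{-1}<N\mu$ because $r\ge2$. So on $\Pi_{l(t)}$ the gradient is $O(t^{-3})$, the total length is $O(t^3)$, and the edges are no shorter than a fixed multiple of $t^{-3}$. Also, $N^{-l(t)}\le t^{-3}$.

*The run.* Fix $h$ with $h\ge8\|\theta'\|_\infty$ and $2(1-\sigma)h\ge\|\theta''\|_\infty$, and start at $-e_1$. Reporting the gradient $-hs$ produces the direction $s$. The full step satisfies the lower bound in (4) if and only if $\|s\|\ge\tau_t$. At a stationary point, we can therefore force a failure by reporting a nonzero gradient of norm less than $\min\{\omega_t,h\tau_t\}$.

Call a stage *active* if $\omega_t\ge t^{-2}$ and $t\ge t_0$. Since $\tau_t$ decays geometrically, we can fix $t_0$ so large that all estimates below hold. The sum of $\omega_t$ over the active stages diverges. In every other stage we force a failure at once. Each stage $t\geq1$ will begin at a vertex $x$ of $\Pi_{l(t)}$.

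Consider an active stage with $x\ne e_1$. We follow $\Pi_{l(t)}$ to the last vertex $x'$ with $f(x')\le f(x)+\omega_t/2$. Either $x'=e_1$, or

$$f(x')\ge f(x)+\omega_t/2-t^{-3}\ge f(x)+\omega_t/4 .$$

We divide each edge into steps $s$ with $\tau_t\le\|s\|\le2\tau_t$ and report the gradients $-hs$. Their errors are $O(t^{-3})+2h\tau_t\le\omega_t$. We report the value $f(x)$ at $x$ and lower it by $\sigma h\|s\|^2$ in each step, so that every full step is accepted. The total amount subtracted is $O(\tau_tt^3)\le\omega_t/2$, and the true values lie in $[f(x),f(x)+\omega_t/2]$. So the value errors are at most $\omega_t$. At $x'$ we force a failure. Because $f\le1$, finitely many stages of this kind lead to $e_1$.

An active stage with $x=e_1$ returns to $-e_1$ outside $\operatorname{int}B$, in three parts. First it moves straight to $e_1+2e_2$. Then it takes the steps

$$s=-\big(\theta'(u_1)/h+\tau_t\big)e_1$$

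until $u_1\le-1$. These steps have length at most $1/4$. Finally it moves straight to $-e_1$, where we force a failure. In the first and third parts, $f$ is constant, $\nabla f=0$, and we use steps with $\tau_t\le\|s\|\le2\tau_t$. All gradient errors are at most $2h\tau_t$.

In the second part, Taylor's theorem and the choice of $h$ give

$$f(u+s)\le f(u)-\sigma h\|s\|^2+h\tau_t\|s\| .$$

Throughout the stage we report the true value minus $2h\tau_t$ times the distance travelled in this stage. Then (5) holds for every full step in all three parts. The total distance is less than $7$, so the value errors are at most $14h\tau_t\le\omega_t$.

This cycle is repeated infinitely often. Each return contains an iterate on the segment $\{2e_2+xe_1:|x|\le1/8\}$. The segment is compact, and $\nabla j\ne0$ on it. Hence it contains a nonstationary accumulation point. ∎

Theorems 4.1 and 4.2 give an exact criterion. Let $r\ge2$, and let $\{\omega_t\}$ be a positive null sequence bounding the errors in values and derivatives. Then all bounded runs of the original method on $C^r$ problems in $\mathbb R^n$ with (2) have only stationary accumulation points if and only if $\sum_t\omega_t<\infty$ or $r\ge n$.

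### 4.2. Limits for Arbitrary Methods

We now consider unconstrained problems and arbitrary deterministic methods. Such a method may call the solver at any points and levels. It produces an infinite sequence of iterates, each after finitely many calls.

We say that a method is *reliable* on a class $\mathcal F$ if it has a stationary accumulation point whenever $j\in\mathcal F$ and the solver is exact from some level on. This is a weak requirement. By Theorem 2.5, Algorithm 1 with $H_k=I$ is reliable on the $C^2$ functions with bounded sublevel sets. The diagonal argument below is of a kind that is common in computable analysis. For the relation between cluster points and information available only in the limit, see [6].

**Theorem 4.3.**

*(a) Let $n\ge2$, and let a deterministic method be reliable on the $C^\infty$ functions with bounded sublevel sets. Then there is a solver for $j(u)=\|u\|^2$ whose values and gradients converge at every point, and for which the method has the nonstationary accumulation point $e_1$.*

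*(b) For every $n\ge1$ there is a class $\mathcal F$ of $C^2$ functions with bounded sublevel sets and a common bound (10) with the following property. For each deterministic method that is reliable on $\mathcal F$, there are $j\in\mathcal F$ and a solver whose errors tend to zero uniformly on $\mathbb R^n$, such that the iterates do not converge.*

*Proof.* Suppose that $f_1,f_2,\dots$ belong to the class in question and that $f_i$ has exactly one stationary point $a_i$. We construct levels $-1=t_0<t_1<\dots$ and a solver that returns the exact data of $f_i$ at the levels $t_{i-1}<t\le t_i$.

Assume that the solver has been defined up to level $t_{i-1}$. Extend it provisionally by the exact data of $f_i$ at all higher levels. By reliability, the method then produces an iterate $u^{k_i}$ with $k_i>k_{i-1}$ and $\|u^{k_i}-a_i\|<1/i$, where $k_0=0$. Choose $t_i>t_{i-1}$ at least as large as all levels used up to this iterate. The final solver gives the same answers to these calls. So its run satisfies $\|u^{k_i}-a_i\|<1/i$ for all $i$.

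(a) Put $b_i=2^{-i}e_2$ and $a_i=b_i+e_1$. The slabs $S_i=\{u:|u_2-2^{-i}|<2^{-i-2}\}$ are pairwise disjoint. Let $\psi_i$ be the time-one map of a smooth vector field that has compact support in $S_i$ and equals $-e_1$ on the segment from $a_i$ to $b_i$. Then $\psi_i$ is a diffeomorphism with $\psi_i(a_i)=b_i$.

The function $f_i(u)=\|\psi_i(u)-b_i\|^2$ is smooth, has bounded sublevel sets, and is stationary only at $a_i$. Each point lies in at most one slab, and $b_i\to0$. Hence $f_i\to j$ and $\nabla f_i\to\nabla j$ pointwise. The solver constructed above thus converges pointwise, and $u^{k_i}\to e_1$.

(b) Put $a_i=(-1)^ie_1$ and

$$j(u)=\max\{0,\|u\|^2-1\}^3,\qquad f_i(u)=j(u)+\frac1i\,\frac{\|u-a_i\|^2}{1+\|u-a_i\|^2},$$

and let $\mathcal F=\{j,f_1,f_2,\dots\}$. These functions have bounded sublevel sets and a common bound (10). We have $\nabla f_i(a_i)=0$ and $(u-a_i)^T\nabla f_i(u)>0$ for $u\ne a_i$. Moreover, $f_i\to j$ and $\nabla f_i\to\nabla j$ uniformly. For the solver constructed above, both $e_1$ and $-e_1$ are accumulation points. ∎

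By part (a), assumption (10) cannot simply be omitted from Theorem 3.2, and local uniformity cannot be replaced by pointwise convergence in Theorem 2.5. By part (b), neither theorem can be strengthened to convergence of the whole sequence, whatever deterministic algorithm is used. The objective in (b) is convex and semi-algebraic, so the Kurdyka–Łojasiewicz property does not help when no error rate is available.

## 5. Conclusions and Outlook

With restarts from re-evaluated iterates, the inexact ℓ₁ penalty SQP method keeps its convergence guarantee for $C^2$ data under locally uniform convergence of the evaluations. Given bounds on the derivatives, pointwise convergence of the function values is enough. For bounded runs of the original method on $C^r$ problems with $2\le r<n$, summability of the error bounds is exactly the condition that is needed.

The penalty parameter was fixed throughout, so the results concern stationarity of $P$, as in [11]. It would be useful to combine them with a penalty update that needs no error estimates. We have not carried out numerical experiments. For PDE solvers, the practical cost of the lattice filter will depend on how well evaluations on the coarse lattices can be reused within a stage.
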